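# On the Price of Arbitrary Covariates for Learning Two-Component Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Ho and Caramanis showed that, with Gaussian covariates, EM is minimax optimal for symmetric two-component mixed linear regression at every signal-to-noise ratio (SNR). Least squares needs no assumption on its covariates, and we ask how much of this survives in the mixture. We run the EM update on a square matrix in place of a vector. For every design and every invertible initialization, it converges to a global maximum of a lifted likelihood. Let $S^2$ be the Kullback–Leibler prediction error of the zero estimator. Up to logarithmic factors, the limit has error at most $\min\{S\sqrt{d/n}+d/n,\ d^2/n,\ 1\}$ for **every** design. At bounded SNR, nearly linearly many samples therefore suffice to learn the model in polynomial time under any covariate distribution. With Gaussian covariates, the same estimator attains the minimax rates in all SNR regimes. The worst-case bound is tight for this estimator. It is also tight for all efficient estimators, assuming the hardness of a testing problem for which we prove a low-degree lower bound. Since the minimax error is $d/n$, a computational gap then opens at $S\asymp\sqrt{d/n}$, which under Gaussian covariates is the boundary between low and middle SNR.

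## 1 Introduction

The expectation-maximization (EM) algorithm is the standard method for fitting mixtures of regressions. Its best understood instance is the symmetric model $Y=\pm X^\top\theta^*+Z$ with $X\sim\mathcal N(0,I_d)$. For this model, Kwon, Ho and Caramanis [KHC20] proved that EM attains the minimax rate, up to logarithmic factors, in three SNR regimes. The rate changes at $\|\theta^*\|\asymp(d/n)^{1/4}$ and at $\|\theta^*\|\asymp1$.

If the signs were observed, EM would reduce to least squares, whose prediction error is $d/n$ for every design matrix. With hidden signs, maximum likelihood is NP-hard for general designs [YCS14]. This does not rule out efficient prediction, because a predictor need not identify $\theta^*$. We therefore ask: *at a given signal strength, how well can an efficient algorithm predict when nothing is assumed about the covariates?*

**Our contributions:** We measure signal strength by $S$, where $S^2$ is the prediction error of the zero estimator. For Gaussian covariates, $S\asymp\min\{\|\theta^*\|^2,\|\theta^*\|\}$. Logarithmic factors are omitted in this summary.

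1. **Global convergence**: A matrix version of EM converges to a global maximum of a lifted likelihood, for every design and every invertible initialization. A multiplicative variant has an explicit polynomial iteration bound.
2. **Arbitrary covariates**: The resulting error is at most $S\sqrt{d/n}+d/n$, although the lifted model has order $d^2$ parameters and is not penalized. The bound also holds out of sample, in squared Hellinger distance, under any covariate distribution.
3. **Gaussian covariates**: The same estimator recovers all three rates of [KHC20], with no warm start and no upper bound on the SNR.
4. **Lower bounds**: The worst-case rate is tight for our estimator, and conditionally tight for every efficient estimator.

For polynomially related $n,d,S$ with $n\gg d$ and $S\gg\sqrt{d/n}$, the worst-case errors over designs are as follows.

| Estimators | Optimal error | The lower bound assumes |
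|---|---|---|
| Unrestricted | $d/n$ | nothing |
| Polynomial time | $\min\{S\sqrt{d/n},\ d^{2-o(1)}/n,\ 1\}$ | Hypothesis 1 |
| Polynomial time, returning a vector $\hat\theta$ | $S^2$ | $\mathsf{NP}\ne\mathsf{RP}$ |

The rate $S\sqrt{d/n}$ is the geometric mean of the other two, and all three meet at $S\asymp\sqrt{d/n}$.

### 1.1 Prior Art

The analyses of EM in [BWY17, KQC+19, KHC20, LH25] use Gaussian covariates. Chen, Yi and Caramanis [CYC14] determined the minimax rates and attained them by a convex program under sub-Gaussian designs.

Lifting $\theta$ to $\theta\theta^\top$ is the idea behind PhaseLift [CSV13, CL14], and optimizing over a matrix factor is the method of Burer and Monteiro [BM03]. A noiseless relative of our iteration is studied in [MLR23]. The closest work is that of McRae [McR25] on overparametrized phase retrieval. He proves a deterministic inequality for second-order critical points under any design, and derives statistical rates from it for sub-Gaussian and Gaussian measurements. Our main step bounds the noise term of such an inequality for every design. Counting parameters gives only $d^2/n$, and we know of no earlier design-free polynomial-time guarantee for this model that improves on it.

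Our hard instance adds responses to the Gaussian mixture with unknown covariance of Davis, Díaz and Wang [DDW21]. Its analysis uses the low-degree method [KWB19], in a form close to [MW21]. Design-dependent computational gaps in prediction are also known for sparse linear regression [ZWJ14].

**Organization:** Section 2 gives the algorithm, the upper bounds and the lower bounds. Section 3 explains the main ideas, and Section 4 concludes. Full proofs are in the appendices.

## 2 Convergence rates of the lifted EM algorithm

### 2.1 Problem setup

Let $X_1,\dots,X_n\in\mathbb R^d$ be arbitrary fixed vectors. We observe
$$Y_i=\nu_iX_i^\top\theta^*+Z_i,\tag{1}$$
where the $\nu_i$ are uniform signs, the $Z_i$ are standard normal, and all are independent. Write $P_s=\frac12\mathcal N(-s,1)+\frac12\mathcal N(s,1)$. For $\Theta\succeq0$, let
$$s_\Theta(x)=\sqrt{x^\top\Theta x},\qquad \psi_\Theta(x)=\sqrt{1+x^\top\Theta x}.$$
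The *lifted model* predicts the law $P_{s_\Theta(x)}$ at $x$, and $\psi_\Theta(x)$ is its standard deviation. The truth is $\Theta^*=\theta^*\theta^{*\top}$, and we write $\psi_*=\psi_{\Theta^*}$. The loss and the signal strength are
$$\mathcal L(\Theta)=\frac1n\sum_i\big(\psi_\Theta(X_i)-\psi_*(X_i)\big)^2,\qquad S^2=\mathcal L(0).$$
By Lemma 1 below, $\mathcal L$ is the average Kullback–Leibler divergence from the true laws to the predicted laws, up to universal constants. We use the same loss for any estimate of the vector $(\psi_*(X_i))_i$.

Up to an additive constant, the average log-likelihood is
$$F(\Theta)=\frac1n\sum_i\Big[\log\cosh\big(Y_is_\Theta(X_i)\big)-\tfrac12s_\Theta(X_i)^2\Big].$$
Put $w(y,s)=y\tanh(ys)/s$, with $w(y,0)=y^2$, and define
$$\hat\Sigma=\frac1n\sum_iX_iX_i^\top,\qquad H(\Theta)=\frac1n\sum_iw\big(Y_i,s_\Theta(X_i)\big)X_iX_i^\top .$$
Then $\nabla F=(H-\hat\Sigma)/2$. Since $w$ is nonincreasing in $s$, the function $F$ is concave. The same property of $\log\cosh$ underlies the variational bound of [JJ00].

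The EM update of [KHC20] can be written as $\theta^{t+1}=\hat\Sigma^{-1}H(\theta^t\theta^{t\top})\theta^t$. The **lifted EM** update is the same formula for $U\in\mathbb R^{d\times d}$:
$$U^{t+1}=\hat\Sigma^{-1}H(U^tU^{t\top})\,U^t.\tag{2}$$
When discussing algorithms, we restrict to the span of the covariates and change coordinates so that $\hat\Sigma=I$. In these coordinates we also use the multiplicative variant
$$\Theta^0=I/n,\qquad \log\Theta^{t+1}=\log\Theta^t+\frac{H(\Theta^t)-I}{\Lambda},\qquad\Lambda=\max_iY_i^2.\tag{3}$$

We call $\hat\Theta\succeq0$ **good** if $F(\hat\Theta)\ge F(\Theta^*)-d/n$. For the statistical upper bounds, $\delta\in(0,1/2]$ and
$$\epsilon=\sqrt{d\log^2(n/\delta)/n}$$
is below a small universal constant. The letters $c,C$ denote positive universal constants.

### 2.2 Main results

Our first theorem is deterministic.

**Theorem 1.** *Consider any data set in which all $Y_i$ are nonzero.*

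*(a) From every invertible $U^0$, the iterates (2) converge to a matrix $U$ such that $UU^\top$ maximizes $F$ over the positive semidefinite cone. In particular, $UU^\top$ is good.*

*(b) Let $\eta^2=\frac1n\sum_i(X_i^\top\theta^*)^2$. The iterate $\Theta^t$ of (3) is good whenever*
$$t\ge\frac\Lambda2\Big(1+\frac{n\eta^2}{d}\log(1+n\eta^2)\Big).$$

Since $\eta^2\le S^2+2S$, this count is polynomial in $n$ and $S$ with high probability. For $\eta\lesssim(d/n)^{1/4}$ it is $O(\Lambda\sqrt{n/d}\log n)$. With Gaussian covariates, this matches the low SNR count of [KHC20] up to logarithmic factors.

The next theorem is our main result. It involves the seminorm
$$|h|_*^2=\frac1n\sum_i\frac{(X_i^\top\theta^*)^2}{1+(X_i^\top\theta^*)^2}\,(X_i^\top h)^2 .$$

**Theorem 2.** *For every design and every $\theta^*$, with probability at least $1-\delta$, all good matrices $\hat\Theta$ satisfy the following.*

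*(a) $\mathcal L(\hat\Theta)\le C\min\{S\epsilon+\epsilon^2,\ d\epsilon^2,\ 1\}$.*

*(b) For every vector $u$ with $uu^\top\preceq\hat\Theta$,*
$$\mathcal L(\hat\Theta)\le C\big(\epsilon\,|u-\theta^*|_*+\epsilon^2\big).$$

*(c) If $\hat\Theta$ has rank at most one, then $\mathcal L(\hat\Theta)\le C\epsilon^2$.*

There is no assumption on leverage scores, moments, conditioning or identifiability. Part (c) applies to the ordinary maximum likelihood estimator. Part (b) makes the lifted estimator adapt to favorable designs.

**Corollary 1** (Gaussian covariates). *Let the $X_i$ be i.i.d. $\mathcal N(0,I_d)$, and let $\hat\theta\hat\theta^\top$ be the best rank-one approximation of a good $\hat\Theta$. With probability at least $1-2\delta-Ce^{-cn}$, we have $\mathcal L(\hat\Theta)\le C\epsilon^2$ and*
$$\min_\pm\|\hat\theta\pm\theta^*\|\le C\min\big\{\max\{1,\|\theta^*\|^{-1}\}\,\epsilon,\ \sqrt\epsilon\big\}.$$

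These are the known minimax rates [CYC14, KHC20]. Thus protection against arbitrary designs costs nothing in rate on Gaussian ones.

### 2.3 Tightness of the results

**Tightness for three classes of estimators:** We start with the lower bounds that need no average-case assumption.

**Proposition 1.**

*(a) Let $n\ge d$. Every estimator has expected loss at least $c\min\{\bar S^2,d/n\}$ on some instance with $S\le\bar S$.*

*(b) Let $d\to\infty$, let $K$ be an integer with $\log d\le K\le d/2$, and let $n\ge Kd/2$. There is an instance with $S^2\asymp K^2d/n$ on which, with probability tending to one, every maximizer of $F$ has loss at least $cKd/n\asymp S\sqrt{d/n}$.*

*(c) Fix rational numbers $\kappa>1$ and $b$, and let $n=\lceil d^\kappa\rceil$ and $\bar S=d^b$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm returns a vector with $\mathcal L(\hat\theta\hat\theta^\top)\le c\bar S^2$, with probability $2/3$, on all instances with $S\le\bar S$.*

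Taking $K\asymp d$ or $K\asymp n/d$ in part (b) also shows that the other two terms in Theorem 2(a) are attained. Part (c) is a routine gap version of the known NP-hardness [YCS14]. We include it because it shows that one must leave the original model, which ordinary EM does not do.

**Tightness for all efficient estimators:** For $m\ge d$, put $\mu=6\sqrt{m/d}$ and $\rho=\sqrt{1+\mu^2}$. Define two laws for $(X_i,W_i)_{i\le m}$.

- Under $\mathbb P$, draw a uniform unit vector $v$. Independently draw $a_i\sim P_\mu$, $G_i\sim\mathcal N(0,I_d)$, uniform signs $\nu_i$ and standard normal $Z_i$. Set
$$X_i=(a_i/\rho)v+(I-vv^\top)G_i,\qquad W_i=\nu_ia_i+Z_i/2.$$
- Under $\mathbb Q$, the $W_i$ have the same law, and the $X_i$ are i.i.d. $\mathcal N(0,I_d)$ and independent of them.

**Theorem 3.**

*(a) Let $f$ be a polynomial of degree at most $d^2/(200m)$ in the covariates, whose coefficients are arbitrary square-integrable functions of $W$. Then $(\mathbb E_{\mathbb P}f)^2\le2\,\mathbb E_{\mathbb Q}f^2$.*

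*(b) Fix $\gamma\in(0,1)$. Suppose that $d$, $n/d$ and $n\bar S^2/d$ tend to infinity, and set*
$$m=\Big\lfloor\min\big\{\bar S\sqrt{nd}/9,\ d^{2-\gamma},\ n\big\}\Big\rfloor .$$
*Suppose an estimator has loss at most $m/(100n)$ with probability tending to one, uniformly over instances with $S\le\bar S$. Then one call to it, with $O(nd)$ further operations, distinguishes $\mathbb P$ from $\mathbb Q$ with error probabilities tending to zero.*

Both parts are unconditional. To deduce a lower bound on running time, we need the standard low-degree prediction for this pair of laws.

**Hypothesis 1.** *For fixed $\gamma\in(0,1)$ and $d\le m\le d^{2-\gamma}$, no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with error probabilities tending to zero.*

This hypothesis is unproved. The evidence for it is part (a), which covers degrees up to $d^\gamma/200$. The lattice algorithms that beat low-degree predictions for related problems [ZSWB22] have guarantees only at exponentially small noise, whereas the relative noise here is at least of order $d^{-1/2}$.

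Under Hypothesis 1, and for $n$ polynomial in $d$, no efficient estimator has worst-case risk $o(\min\{\bar S\sqrt{d/n},\,d^{2-\gamma}/n,\,1\})$ in the regime of part (b).

### 2.4 Towards arbitrary covariate distributions

The guarantee extends to new covariates.

**Theorem 4.** *Let $X,X_1,\dots,X_n$ be i.i.d. from any distribution on $\mathbb R^d$. Put $S_0^2=\mathbb E(\psi_*(X)-1)^2$ and $\delta=1/n$. If an estimator $\hat\Theta$ is almost surely good, then*
$$\mathbb E\,\mathrm{Hel}^2\big(P_{|X^\top\theta^*|},P_{s_{\hat\Theta}(X)}\big)\le C(S_0\epsilon+\epsilon^2).$$

Note that $S_0^2\le\mathbb E(X^\top\theta^*)^2$. At bounded SNR, squared Hellinger error $\varepsilon$ is therefore achieved in polynomial time from $\widetilde O(d/\varepsilon^2)$ samples, whatever the covariate distribution.

## 3 Overview of Techniques in Main Theorems

### 3.1 Proof Sketch of Theorem 2

The SNR regimes merge when the likelihood is written in terms of the standard deviation. Define $\ell_y(\psi)=\log\cosh(ys)-s^2/2$, where $s=\sqrt{\psi^2-1}$.

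**Lemma 1.**

*(a) $\ell_y''(\psi)\le-5/8$ for every $y\in\mathbb R$ and $\psi\ge1$.*

*(b) Let $a\ge0$ and $Y=\nu a+Z$, with $\nu,Z$ as in (1). The score $\zeta=\ell_Y'(\sqrt{1+a^2})$ has mean zero and satisfies $|\zeta|\le C(1+Z^2)$.*

*(c) $\mathrm{KL}(P_a\|P_s)\asymp(\sqrt{1+a^2}-\sqrt{1+s^2})^2$ for all $a,s\ge0$.*

Part (a) holds for each observation, so the analysis reduces to that of least squares. It remains to bound a Gaussian complexity
$$\omega(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle|,\qquad g\sim\mathcal N(0,I_n).$$

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb R^k$. Let each $f_i:\mathbb R\to\mathbb R$ be continuous, and monotone on each of $(-\infty,0]$ and $[0,\infty)$. Put $f(z)=(f_i(x_i^\top z))_i$. For $R>0$, the set*
$$\mathcal A(R)=\big\{\mathbb Ef(G):\ G\text{ a random vector in }\mathbb R^k,\ \mathbb E\|f(G)\|^2\le R^2\big\}$$
*satisfies $\omega(\mathcal A(R))\le CR\sqrt{k\log n}$.*

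If $G\sim\mathcal N(0,B)$, then $\mathbb Ef_i(X_i^\top G)$ depends only on $X_i^\top BX_i$. A positive semidefinite matrix thus acts as an average of vectors, and Lemma 2 charges it $d$ degrees of freedom rather than $d^2$. The Gaussian vector is the one used in randomized rounding [GW95], but here it appears only in the analysis.

We write $\hat\Theta-\Theta^*$ as a positive semidefinite matrix plus a term linear in $u-\theta^*$. Each piece has effective dimension $d$. The two pieces can cancel, and this is the source of the term $\epsilon|u-\theta^*|_*$.

### 3.2 Proof Sketch of Theorem 3

Under $\mathbb P$, the magnitudes $|a_i|$ equal $\mu$ plus a fluctuation of order one. To beat the noise, an estimator must learn something about these fluctuations from the covariates. The second moments carry a signal of size $1/\mu$, which is below the spectral threshold. The fourth moments are useless for $m\ll d^2$. The total error should therefore be of order $m$. Since $nS^2\asymp m\mu^2\asymp m^2/d$, this is a loss of order $S\sqrt{d/n}$.

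## 4 Conclusion

Symmetric two-component mixed linear regression can be learned efficiently with no assumption on the covariates, by running the EM update on a matrix. The worst-case price is the geometric mean of the trivial and minimax errors, and it is unavoidable under Hypothesis 1. Several questions remain. Our iteration bound is for (3), and we have none for (2). We have not optimized logarithmic factors or treated unknown noise variance. It would also be valuable to derive Hypothesis 1 from an established hardness assumption.

## A Additional Notations

We write $a_i=X_i^\top\theta^*$, $p_i=\sqrt{1+a_i^2}$, $\zeta_i=\ell'_{Y_i}(p_i)$ and $\tau=\log(n/\delta)$. Thus $\sqrt n\,\epsilon=\sqrt d\,\tau$ and $d\tau^2\le n$. The letter $\xi$ denotes a standard normal scalar.

We use two standard comparison theorems [Ver18, Sections 7.2 and 8.6].

- **Sudakov–Fernique.** If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger. When $0\in\mathcal T$, we combine this with $\omega(\mathcal T)\le2\,\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$.
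- **Talagrand.** Let $z$ have independent centered coordinates of sub-Gaussian norm at most $K$, and let $\mathcal T$ lie in the centered ball of radius $R$. With probability at least $1-2e^{-r^2}$,
$$\sup_{v\in\mathcal T}|\langle z,v\rangle|\le CK\big(\omega(\mathcal T)+rR\big).\tag{4}$$

## B Proof of Theorem 1

### B.1 Global convergence of lifted EM

Write $f(U)=F(UU^\top)=\Psi(U)-\frac12\|U\|_F^2$, where
$$\Psi(U)=\frac1n\sum_i\log\cosh\big(Y_i\|U^\top X_i\|\big).$$
The function $\Psi$ is convex and grows at most linearly. It is real analytic, because $\cosh\sqrt z$ is entire and positive on $[0,\infty)$.

The update is $U^{t+1}=\nabla\Psi(U^t)$. Hence $U^{t+1}-U^t=\nabla f(U^t)$, and convexity of $\Psi$ gives
$$f(U^{t+1})-f(U^t)\ge\tfrac12\|U^{t+1}-U^t\|_F^2.$$
Since $f\to-\infty$ at infinity, the iterates are bounded. A bounded gradient sequence of an analytic function that satisfies this inequality converges [AMA05, Theorem 3.2]. Call the limit $U$. Then $H_t=H(U^tU^{t\top})$ tends to $H_\infty=H(UU^\top)$, and $H_\infty U=U$.

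We claim that $H_\infty\preceq I$. Suppose instead that its top eigenvalue is $\lambda>1$. Let $\Pi$ be the corresponding spectral projection, and let $\lambda'\in[0,\lambda)$ bound the other eigenvalues. Choose $r>0$ with $\lambda-2r>\max\{1,\lambda'+2r\}$. Choose $t_0$ so that $\|H_t-H_\infty\|_{\rm op}\le r$ for $t\ge t_0$.

If $t\ge t_0$ and $\|(I-\Pi)z\|\le\|\Pi z\|$, then
$$\|\Pi H_tz\|\ge(\lambda-2r)\|\Pi z\|,\qquad\|(I-\Pi)H_tz\|\le(\lambda'+2r)\|\Pi z\|.$$
So this cone is preserved, and its nonzero vectors grow geometrically.

All weights $w(Y_i,\cdot)$ are positive, so every $H_t$ is invertible. Hence $U^{t_0}$ is invertible, and $U^{t_0}z_0$ is a nonzero element of the cone for some $z_0$. It follows that $\|U^tz_0\|\to\infty$, which contradicts boundedness.

By concavity, for every $\Theta\succeq0$,
$$F(\Theta)-F(UU^\top)\le\tfrac12\langle H_\infty-I,\Theta-UU^\top\rangle=\tfrac12\langle H_\infty-I,\Theta\rangle\le0.\qquad\square$$

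### B.2 Iteration bound

Update (3) is a matrix exponentiated gradient step [TRW05], and we follow the relative smoothness argument of [BBT17]. Let
$$D(A\|B)=\operatorname{tr}(A\log A-A\log B-A+B).$$
Convexity of $\log\cosh$ gives, with $w=w(y,s)\le y^2$,
$$\log\cosh(ys')\ge\log\cosh(ys)+\tfrac w2(s'^2-s^2)-\tfrac w2(s'-s)^2.$$
Also $(s'-s)^2\le s'^2\log(s'^2/s^2)-s'^2+s^2$.

The matrices $X_iX_i^\top/n$ sum to $I$. So $A\mapsto\operatorname{diag}(X_i^\top AX_i/n)$ is completely positive and trace preserving, and such maps do not increase $D$ [Lin75]. Therefore, for all $\Theta\succeq0$,
$$F(\Theta)\ge Q_t(\Theta):=F(\Theta^t)+\langle\nabla F(\Theta^t),\Theta-\Theta^t\rangle-\tfrac\Lambda2D(\Theta\|\Theta^t).$$

By (3), $Q_t(\Theta)=Q_t(\Theta^{t+1})-\frac\Lambda2D(\Theta\|\Theta^{t+1})$. Taking $\Theta=\Theta^t$ shows that $F(\Theta^t)$ is nondecreasing. Taking $\Theta=\Theta^*$ and using concavity gives
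$$F(\Theta^*)-F(\Theta^{t+1})\le\tfrac\Lambda2\big[D(\Theta^*\|\Theta^t)-D(\Theta^*\|\Theta^{t+1})\big].$$
Summing yields $F(\Theta^*)-F(\Theta^t)\le\Lambda D(\Theta^*\|I/n)/(2t)$. The claim follows from
$$D(\Theta^*\|I/n)=\eta^2\log(n\eta^2)-\eta^2+d/n.\qquad\square$$

## C Proof of Theorem 2

### C.1 The basic inequality

Let $\Theta$ be good and put $v_i=\psi_\Theta(X_i)-p_i$. Lemma 1(a) gives
$$\tfrac5{16}\|v\|^2\le\langle\zeta,v\rangle+d.\tag{5}$$

By Lemma 1(b) and Gaussian concentration of $\|Z\|_4$, we have $\|\zeta\|^2\le C(n+\tau^2)\le Cn$ with probability at least $1-\delta/3$. On this event, (5) implies $\|v\|\le C\sqrt n$. This is the bound $\mathcal L\le C$.

Next let $\zeta_i'=\zeta_i1\{|Z_i|\le C\sqrt\tau\}$. For $C$ large, $\zeta'=\zeta$ with probability at least $1-\delta/3$, and $\|\mathbb E\zeta'\|\le1$. Since $|\zeta_i'|\le C\sqrt\tau(1+|Z_i|)$, each coordinate has sub-Gaussian norm at most $C\sqrt\tau$.

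Let $\mathcal T$ lie in the ball of radius $R$ and satisfy $\omega(\mathcal T)\le CR\sqrt{k\log n}$. Applying (4) with $r=C\sqrt\tau$ gives
$$\sup_{v\in\mathcal T}|\langle\zeta,v\rangle|\le CR\sqrt k\,\tau.\tag{6}$$
We use (6) for three deterministic families of sets, at the radii $R=2^j$ with $0\le j\le\lceil\log_2n\rceil$. By a union bound, the additional failure probability is at most $\delta/3$.

Two of the families come directly from Lemma 2 with $G$ deterministic.

- For rank-one matrices, take $k=d$, $x_i=X_i$ and $f_i(z)=\sqrt{1+z^2}-p_i$.
- For general matrices, take $k=d^2$, $x_i=X_iX_i^\top$ and $f_i(z)=\sqrt{1+z_+}-p_i$.

In either case, (5) and (6) give $\|v\|^2\le C\sqrt k\,\tau(1+\|v\|)+Cd$. Hence $\|v\|^2\le Ck\tau^2$. This proves part (c) and the bound $\mathcal L\le Cd\epsilon^2$.

### C.2 The complexity of the lifted model

Consider any pair $(\Theta,u)$ with $uu^\top\preceq\Theta$. As in the analysis of convex density classes [vdG00], we pass to the midpoint $\bar\Theta=(\Theta+\Theta^*)/2$. Put
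$$h=u-\theta^*,\qquad B=\Theta-uu^\top+hh^\top\succeq0,$$
$$q_i=\psi_{\bar\Theta}(X_i),\qquad v_i=q_i-p_i,\qquad\alpha_i=\frac{a_iX_i^\top h}{p_i},\qquad b_i=\sqrt{X_i^\top BX_i}.$$
Since $\Theta-\Theta^*=B+\theta^*h^\top+h\theta^{*\top}$, we have
$$q_i^2=p_i^2+p_i\alpha_i+b_i^2/2.\tag{7}$$
Moreover, $b_i^2=s_\Theta(X_i)^2+a_i^2-2a_iX_i^\top u$ and $|X_i^\top u|\le s_\Theta(X_i)$. Together with $q_i^2=1+(s_\Theta(X_i)^2+a_i^2)/2$, this gives
$$p_i^2\le2q_i^2,\qquad b_i^2\le4q_i^2.\tag{8}$$

Let $\mathcal T(R)$ be the set of vectors $v$ arising from pairs with $\|v\|+\|\alpha\|\le R$. It contains $0$, which arises from $(\Theta^*,\theta^*)$. We claim that
$$\omega(\mathcal T(R))\le CR\sqrt{d\log n}.\tag{9}$$

**Proof of claim (9):** Set $f_i(z)=\sqrt{p_i^2+z^2}-p_i$ and $\beta_i=\mathbb Ef_i(b_i\xi)$. In the notation of Lemma 2 with $x_i=X_i$, we have $\beta=\mathbb Ef(G)$ for $G\sim\mathcal N(0,B)$.

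We first bound the second moment. From $f_i(z)\le\min\{z^2/(2p_i),|z|\}$ we get
$$\big(\mathbb Ef_i(b_i\xi)^2\big)^{1/2}\le\min\{b_i^2/p_i,\ b_i\}.$$
With $r_i=|v_i|+|\alpha_i|$, identity (7) gives $b_i^2\le4p_ir_i+2r_i^2$. If $r_i\le p_i$, then $b_i^2/p_i\le6r_i$. Otherwise $b_i\le\sqrt6\,r_i$. Hence $\mathbb E\|f(G)\|^2\le36R^2$, and so $\beta\in\mathcal A(6R)$.

We now compare two pairs, marking the second with primes. By (8),
$$|\beta_i-\beta_i'|=\mathbb E\frac{|b_i^2-b_i'^2|\,\xi^2}{\sqrt{p_i^2+b_i^2\xi^2}+\sqrt{p_i^2+b_i'^2\xi^2}}\ge\frac{|b_i^2-b_i'^2|}{q_i+q_i'}\,\mathbb E\frac{\xi^2}{\sqrt{2+4\xi^2}}.$$
Using (7) and (8) again,
$$|v_i-v_i'|=\frac{|q_i^2-q_i'^2|}{q_i+q_i'}\le|\alpha_i-\alpha_i'|+C|\beta_i-\beta_i'|.$$

By Sudakov–Fernique, the expected supremum of $\langle g,v\rangle$ is at most $C$ times that of $\langle g',\alpha\rangle+\langle g'',\beta\rangle$, where $g',g''$ are independent standard Gaussian vectors. The vector $\alpha$ lies in a fixed subspace of dimension at most $d$, so it contributes at most $R\sqrt d$. By Lemma 2, $\beta$ contributes at most $CR\sqrt{d\log n}$. This proves (9).

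### C.3 Completing the proof

Let $\hat\Theta$ be good, and apply the construction to $(\hat\Theta,u)$. The midpoint is good by concavity of $F$. So $v$ satisfies (5), and $\|v\|\le C\sqrt n$.

If $\|v\|+\|\alpha\|\le n$, then (6) and (9) give
$$\langle\zeta,v\rangle\le C\sqrt d\,\tau\,(1+\|v\|+\|\alpha\|).$$
Otherwise the same bound follows from $\langle\zeta,v\rangle\le\|\zeta\|\|v\|\le Cn$. Substituting into (5),
$$\|v\|^2\le C\big(\sqrt d\,\tau\|\alpha\|+d\tau^2\big).$$

Write $\hat\psi_i=\psi_{\hat\Theta}(X_i)$. Since $\hat\psi_i^2-p_i^2=2(q_i^2-p_i^2)$ and $q_i\le\max\{\hat\psi_i,p_i\}$, we have $|\hat\psi_i-p_i|\le4|v_i|$. Also $\|\alpha\|=\sqrt n\,|u-\theta^*|_*$. This proves part (b).

Finally, take $u=0$. Since $a_i^2/p_i\le2(p_i-1)$, we have $|\theta^*|_*\le2S$. This gives the remaining bound in part (a). $\square$

### C.4 Proof of Corollary 1

We use the following result of Candès and Li [CL14, Theorem 1.3 and Section 2.3]. If $n\ge Cd$, then with probability at least $1-Ce^{-cn}$, every $\Theta\succeq0$ satisfies
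$$\|\Theta-\Theta^*\|_F\le\frac Cn\sum_i|X_i^\top(\Theta-\Theta^*)X_i|.$$
Let $r=\|\theta^*\|$ and $\Delta=\mathcal L(\hat\Theta)^{1/2}$, so that $\Delta\le C$ by Theorem 2(a). The $i$-th summand equals $|\hat\psi_i-p_i|(\hat\psi_i+p_i)$. Cauchy–Schwarz therefore gives $\|\hat\Theta-\Theta^*\|_F\le C(1+r)\Delta$. The best rank-one approximation satisfies the same bound with twice the constant.

Choose the sign so that $\langle\hat\theta,\theta^*\rangle\ge0$, and put $h=\hat\theta-\theta^*$. Then
$$\|h\|\max\{r,\|h\|\}\le\|h\|\,\|\hat\theta+\theta^*\|\le\sqrt2\,\|\hat\theta\hat\theta^\top-\Theta^*\|_F\le C(1+r)\Delta.\tag{10}$$

Rotate so that $\theta^*=re_1$. Let $\mathbf X$ be the design matrix and $z$ its first column. Condition on $z$ and apply the Gaussian operator norm bound to the other columns. With probability at least $1-\delta$, we get $\|\mathbf X\|_{\rm op}\le C\sqrt n$ and
$$\|\operatorname{diag}(z)\mathbf X\|_{\rm op}\le\|z\|_4^2+\|z\|+C\|z\|_\infty\sqrt{d+\tau}\le C\sqrt n.$$
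Hence $|h|_*\le C\min\{1,r\}\|h\|$, which is at most $C\Delta$ by (10).

Since $\hat\theta\hat\theta^\top\preceq\hat\Theta$, Theorem 2(b) gives $\Delta^2\le C(\epsilon\Delta+\epsilon^2)$. So $\Delta\le C\epsilon$, and (10) yields the bound on $\|h\|$. $\square$

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3(a)

Let $h_j$ be the orthonormal Hermite polynomials. Define
$$c_j(W_i)=\mathbb E[h_j(a_i/\rho)\mid W_i],\qquad\lambda_j=\mathbb E\,c_j(W_i)^2.$$
Then $\lambda_0=1$. Given $W_i$, the law of $a_i$ is symmetric, so $\lambda_j=0$ for odd $j$. By Jensen's inequality,
$$\lambda_2\le\frac{\operatorname{Var}(a_i^2)}{2\rho^4}=\frac{2\mu^2+1}{(\mu^2+1)^2}\le\frac2{\mu^2}=\frac d{18m}.$$
Cramér's inequality $|h_j(x)|\le1.09\,e^{x^2/4}$ and $\mu\ge6$ give, for every $j$,
$$\lambda_j\le1.19\,\mathbb Ee^{a_i^2/(2\rho^2)}=1.19\,(\rho/\mu)\sqrt e\le2.$$

Expand $f$ in the multivariate Hermite basis $H_\alpha(X)$. By Cauchy–Schwarz, the ratio $(\mathbb E_{\mathbb P}f)^2/\mathbb E_{\mathbb Q}f^2$ at degree $k$ is at most
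$$V=\sum_{|\alpha|\le k}\mathbb E\big(\mathbb E_{\mathbb P}[H_\alpha(X)\mid W]\big)^2.$$

The vector $v$ is independent of $W$, and the rows are independent given $(v,W)$. For a multi-index $\beta\in\mathbb N^d$ with $|\beta|=j$, the Hermite generating function gives
$$\mathbb E[H_\beta(X_i)\mid v,W]=c_j(W_i)\sqrt{j!/\beta!}\;v^\beta.$$
Introduce an independent copy $v'$ and put $r=\langle v,v'\rangle$. The multinomial theorem yields
$$V=\sum_{j_1+\dots+j_m\le k}\lambda_{j_1}\cdots\lambda_{j_m}\,\mathbb Er^{j_1+\dots+j_m}=\sum_{l\le k/2}A_l\,\mathbb Er^{2l},$$
where $A_l$ is the coefficient of $z^l$ in $(\sum_j\lambda_{2j}z^j)^m$.

All coefficients are nonnegative. So for $0<z\le1/2$,
$$A_l\le z^{-l}\exp(dz/18+4mz^2).$$
Also $\mathbb Er^{2l}\le(2l-1)!!/d^l\le(l/d)^l$. For $1\le l\le d^2/(400m)$, take $z=e^2l/d\le1/2$. Then
$$A_l\,\mathbb Er^{2l}\le\exp\Big\{l\Big(-2+\frac{e^2}{18}+\frac{e^4}{100}\Big)\Big\}\le e^{-l}.$$
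Thus $V\le(1-e^{-1})^{-1}<2$. $\square$

### D.2 Proof of Theorem 3(b)

The assumptions imply $m/d\to\infty$, so $\mu\to\infty$. Given $(X_i,W_i)_{i\le m}$, set $Y_i=W_i+\frac{\sqrt3}2Z_i'$ with fresh standard normal $Z_i'$. Append $n-m$ zero covariates with standard normal responses. Run the estimator to obtain $\hat\psi$, and compute
$$R^2=\frac1m\sum_{i\le m}\Big(\hat\psi_i-\sqrt{1+W_i^2}\Big)^2.$$
The test chooses $\mathbb P$ if $R\le0.64$.

**Under $\mathbb P$:** Given the covariates and $v$, the responses follow (1) with $\theta^*=\rho v$. With probability tending to one,
$$nS^2\le\sum_{i\le m}a_i^2\le2m\mu^2=72m^2/d\le n\bar S^2.$$
So the guarantee applies, and the root mean square error on the first $m$ rows is at most $0.1$. Since $|\sqrt{1+W_i^2}-\sqrt{1+a_i^2}|\le|Z_i|/2$, we obtain $R\le0.6+o_P(1)$.

**Under $\mathbb Q$:** We can write
$$W_i=\sigma_i(\mu+N_i),\qquad Y_i=\sigma_i(\mu+N_i+N_i'),$$
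with independent uniform signs $\sigma_i$, $N_i\sim\mathcal N(0,5/4)$ and $N_i'\sim\mathcal N(0,3/4)$. Since $\mu\to\infty$, replacing $\sqrt{1+W_i^2}$ by $\mu+N_i$ changes $R$ by $o_P(1)$.

Condition on $X$, $Y$, $\sigma$ and the randomness of the estimator. Then $\hat\psi$ is fixed, while $N$ is Gaussian with covariance $\frac{15}{32}I$. A noncentral chi-square variable stochastically dominates a central one. Hence $R\ge\sqrt{15/32}-o_P(1)$, and $\sqrt{15/32}>0.68$. $\square$

### D.3 Proof of Proposition 1

Write $\varphi(s)=\sqrt{1+s^2}-1$. Unused rows of each design are zero.

**(a)** Use the rows $e_1,\dots,e_d$. Let $\theta^*$ range over $\{0,a\}^d$, where $\varphi(a)=\min\{1,\bar S\sqrt{n/d}\}$. Then $S\le\bar S$. Since $a\le\sqrt3$, the total variation distance between $P_0$ and $P_a$ is bounded away from one. Assouad's lemma gives expected loss at least $c\,d\varphi(a)^2/n$.

**(b)** Form $\lfloor d/(2K)\rfloor$ disjoint blocks of coordinates, each with two halves of size $K$. In each block, include the row $e_j+e_k$ for every $j$ in the first half and $k$ in the second. This gives $m\in[Kd/4,Kd/2]$ rows.

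Let $\theta^*$ equal $a=13\sqrt K$ on the first halves and zero elsewhere. Every such row has $X_i^\top\theta^*=a$, so $S^2\asymp K^2d/n$. After absorbing signs, $|Y_{jk}|=|a+Z_{jk}|$. With probability tending to one, each $K\times K$ noise block has operator norm at most $5\sqrt K$. On this event, $|Y_{jk}|=a+Z_{jk}\ge8\sqrt K$.

For such a response $y$, the single-observation likelihood has a unique maximizer $\hat s$, which solves $w(y,\hat s)=1$. Since $w(y,1)>1$, we have $\hat s\ge1$. Therefore
$$0\le y^2-\hat s^2=y^2\operatorname{sech}^2(y\hat s)\le1.$$
Put $\Delta_{jk}=\hat s_{jk}^2-a^2=2aZ_{jk}+E_{jk}$, so that $|E_{jk}|\le Z_{jk}^2+1$. The absolute row and column sums of $E$ are at most $26K$. Hence $\|\Delta\|_{\rm op}\le130K+26K\le a^2$.

The block diagonal matrix with blocks
$$\frac12\begin{pmatrix}a^2I&\Delta\\ \Delta^\top&a^2I\end{pmatrix}$$
is thus positive semidefinite, and it maximizes every summand of $F$. Every maximizer of $F$ must then do the same. Its errors are $\hat\psi_{jk}-\sqrt{1+a^2}=Z_{jk}+O(K^{-1/2})$, so its loss is $(1+o_P(1))m/n$.

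**(c)** A two-coloring *splits* a triple if the triple receives both colors. By [Gur04], there is $c_0>0$ for which it is NP-hard to distinguish systems of triples that can all be split from systems in which every coloring leaves at least a fraction $c_0$ unsplit.

Given $M$ triples, set $d=8M$. For each triple $\{j,k,l\}$, form the four rows $e_j$, $e_k$, $e_l$ and $e_j+e_k+e_l$. Repeat this list $\lfloor n/(4M)\rfloor$ times, which fills at least half of the design. Let $\varphi(a)=\bar S$. Draw the responses from $P_a$ on these rows and from $P_0$ on the others.

If a sign vector $z$ splits all triples, these data follow (1) with $\theta^*=az$, and $S\le\bar S$. Color the points by the signs of $\hat\theta$. In an unsplit triple, one of the four values $|X_i^\top\hat\theta|$ lies outside $(a/2,3a/2)$. By convexity of $\varphi$, that row has squared error at least $\bar S^2/4$.

The unsplit fraction is therefore at most $32\mathcal L(\hat\theta\hat\theta^\top)/\bar S^2$. For $c=c_0/64$, checking this coloring decides the gap problem with one-sided error. $\square$

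## E Proof of Theorem 4

Let $\chi_\Theta=\min\{1,|\psi_\Theta-\psi_*|\}$. By Lemma 1(c), the squared Hellinger distance at $x$ is at most $C\chi_\Theta(x)^2$. Let $\mathsf P$ and $\mathsf P_n$ denote population and sample averages. Theorem 2 and $\mathbb ES\le S_0$ give
$$\mathbb E\,\mathsf P_n\chi^2_{\hat\Theta}\le C(S_0\epsilon+\epsilon^2).$$
Symmetrization with a ghost sample and independent signs $\sigma_i$ gives
$$\mathbb E\sup_\Theta(\mathsf P-2\mathsf P_n)\chi_\Theta^2\le\frac1n\,\mathbb E\sup_\Theta\sum_i(3\sigma_i-1)\chi_i^2,\qquad\chi_i=\chi_\Theta(X_i).\tag{11}$$
It remains to bound the right side. Condition on the covariates, and set
$$f_i(z)=\min\{\sqrt{1+z^2},\,2p_i\}-1,\qquad\beta_i=\mathbb Ef_i\big(s_\Theta(X_i)\xi\big).$$

View $\beta_i$ as a function of $\psi=\psi_\Theta(X_i)$. It is nondecreasing, and its derivative on $[1,2p_i]$ is at least $\mathbb E\xi^21\{|\xi|<1\}$. The function $\chi_i^2$ is $2$-Lipschitz in $\psi$ and constant for $\psi\ge2p_i$. Hence $|\chi_i^2-\chi_i'^2|\le C|\beta_i-\beta_i'|$ for any two matrices.

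We also have
$$\big(\mathbb Ef_i(s_\Theta(X_i)\xi)^2\big)^{1/2}\le2(p_i-1+\chi_i).$$
For $\chi_i<1$, this follows from $f_i(s_\Theta(X_i)\xi)\le\max\{1,\xi^2\}(\psi-1)$. For $\chi_i=1$, it follows from $f_i\le2p_i-1$.

Thus $\|\chi\|\le r$ implies $\beta\in\mathcal A(2\sqrt nS+2r)$. Lemma 2 and Sudakov–Fernique give
$$\omega\big(\{(\chi_i^2)_i:\|\chi\|\le r\}\big)\le C(\sqrt nS+r)\sqrt{d\log n}.$$
Apply (4) at dyadic radii between $1$ and $2\sqrt n$. With probability at least $1-1/n$, uniformly in $\Theta$,
$$\sum_i(3\sigma_i-1)\chi_i^2\le C\sqrt{d\log n}\,\big(\sqrt nS+1+\|\chi\|\big)-\|\chi\|^2\le C\big(S\sqrt{nd\log n}+d\log n\big).$$
The left side never exceeds $2n$. So (11) is at most $C(S_0\epsilon+\epsilon^2)$. $\square$

## F Deferred Lemmas

### F.1 Proof of Lemma 1

**(a)** Let $z=|y|s$ and $w=w(y,s)$. Since $ds/d\psi=\psi/s$, we have $\ell_y'=\psi(w-1)$ and
$$\ell_y''=\partial_s(sw)-1+\frac{\partial_sw}s=-1+\operatorname{sech}^2z\,\Big(y^2-y^4\,\frac{\sinh z\cosh z-z}{z^3}\Big).$$
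Now $\sinh z\cosh z-z\ge\frac23z^3$ and $y^2-\frac23y^4\le\frac38$. Hence $\ell_y''\le-5/8$. The case $z=0$ follows by continuity.

**(b)** Since $\mathbb E[\nu\mid Y]=\tanh(aY)$, we have $\mathbb E[Y\tanh(aY)]=a$. So $\mathbb Ew(Y,a)=1$ for $a>0$, and for $a=0$ this is $\mathbb EY^2=1$. Thus $\mathbb E\zeta=0$.

If $a\le1$, then $|\zeta|\le\sqrt2\max\{1,Y^2\}\le C(1+Z^2)$. If $a\ge1$, then
$$|\zeta|\le\sqrt2\,|Y\tanh(aY)-a|\le\sqrt2\,(|Z|+1),$$
where we used $x(1-\tanh x)\le1$ for $x\ge0$.

**(c)** The lower bound follows from (a) and (b) by taking expectations. For the upper bound, put $\Delta=|\sqrt{1+a^2}-\sqrt{1+s^2}|$. Then $\Delta\ge|a^2-s^2|/(2+a+s)$.

If $a+s\ge1$, joint convexity gives $\mathrm{KL}(P_a\|P_s)\le(a-s)^2/2\le\frac92\Delta^2$.

If $a+s\le1$, the density of $P_s$ relative to $\mathcal N(0,1)$ is $e^{-s^2/2}\cosh(sy)\ge e^{-1/2}$. Its Hermite expansion gives
$$\mathrm{KL}(P_a\|P_s)\le\chi^2(P_a\|P_s)\le\sqrt e\sum_{k\ge1}\frac{(a^{2k}-s^{2k})^2}{(2k)!}\le C(a^2-s^2)^2\le C\Delta^2.\qquad\square$$

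### F.2 Proof of Lemma 2

Let $\mathcal F_r=\{f(z):\|f(z)\|\le r\}$. Divide $[-r,r]$ into $2n$ equal intervals. By monotonicity, the interval containing $f_i(x_i^\top z)$ is determined by the position of $x_i^\top z$ relative to at most $Cn$ real numbers.

The resulting $Cn^2$ affine functions have at most $(Cn^2)^k$ sign patterns on $\mathbb R^k$. Choosing one point of $\mathcal F_r$ for each pattern that occurs gives an $r/n$-net in $\ell_\infty$. The Gaussian maximal inequality yields
$$\omega(\mathcal F_r)\le Cr\sqrt{k\log n}+\frac rn\,\mathbb E\|g\|_1\le Cr\sqrt{k\log n}.$$

Now define
$$K(g)=\sup_z\frac{|\langle g,f(z)\rangle|}{R+\|f(z)\|^2/R}.$$
Splitting according to the dyadic size of $\|f(z)\|/R$,
$$\mathbb EK(g)\le\sum_{j\ge0}\frac{\omega(\mathcal F_{2^jR})}{4^{j-1}R}\le C\sqrt{k\log n}.$$
For fixed $g$ and any $G$ with $\mathbb E\|f(G)\|^2\le R^2$,
$$|\langle g,\mathbb Ef(G)\rangle|\le K(g)\big(R+\mathbb E\|f(G)\|^2/R\big)\le2R\,K(g).$$
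Taking the supremum over $G$ and the expectation over $g$ completes the proof. $\square$
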